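# The Optimal Sensitivity of Gap-Free Projection onto a Singular Subspace, with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pan and Schreiber showed that Newton-like iterations compute the orthogonal projector onto the singular vectors of a matrix whose singular values exceed a threshold ε. The cost depends on the gap in the spectrum at ε. If the matrix has $n$ columns and the threshold may be moved by η, only a gap of order $\eta/n$ can be guaranteed.

We determine how far this dependence on $n$ can be reduced when singular values within η of the threshold may be treated freely. We measure sensitivity by the local Lipschitz constant of the map that a method applies, where the map may be chosen using random data and the singular values of the input. Maps that are functions of $A^TA$ need sensitivity $\Omega(n/\eta)$ in the worst case. We attain $O(\sqrt n/\eta)$ for every input, with probability 0.9, by a formula that turns an unconverged iterate into an exact projector. We also prove that, for large $n$, every method of this kind with constant success probability needs $\Omega(\sqrt n/\eta)$.

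It follows that, in exact arithmetic, at fixed accuracy, and among programs whose output stays bounded on the unit ball, the optimal number of parallel rounds of matrix products is $\log_2(\sqrt n/\eta)+O(\log\log n)$. Polynomials in $A^TA$ need $\log_2(n/\eta)-O(1)$.

Key Words: Newton iteration, singular subspace, numerical rank, randomized algorithm, lower bound.

## 1. Introduction

Pan and Schreiber [12, Sections 7–9] extended Newton's iteration for the inverse to the truncated matrix $A(\varepsilon)$, its generalized inverse $A^+(\varepsilon)$, and the associated projectors. Their projector iteration $P:=3P^2-2P^3$ consists of matrix products, and it converges provided that ε is not a singular value.

Convergence is slow, however, when a singular value is close to ε. The usual remedy is to accept a backward error η and to randomize the threshold, as do Ballard, Demmel and Dumitriu [2] and Shah [13], or the matrix, as do Banks, Garza-Vargas, Kulkarni and Srivastava [3]. These analyses guarantee a gap of order $\eta/n$ at best. A term $\log n$ thus enters the iteration count. There is no such term in the inversion of a normalized, well-conditioned matrix.

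We show that half of this term can be removed and that the other half cannot. With the definitions of Section 2, we

- observe that methods which evaluate a function of $A^TA$, as those of [12] do, need sensitivity $\Omega(n/\eta)$ (Proposition 3.1);
- give a randomized method of sensitivity $O(\sqrt n/\eta)$ whose choices depend on only two traces (Theorem 5.2);
- prove a matching lower bound for large $n$, even if the method knows all the singular values and may err by 1/4 (Theorem 7.1);
- determine the number of rounds of matrix products, to within $O(\log\log n)$ at fixed accuracy, for programs with bounded output on the unit ball (Theorem 6.2 and Corollary 8.1).

Concerning the upper bound, it matters that the output is close to a projector. Frostig, Musco, Musco and Sidford [5] and Allen-Zhu and Li [1] obtain filters whose degree does not depend on $n$, but these take intermediate values near ε. We start from such a filter and complete it to a projector. The completion is well conditioned for the same reason that oversampling helps in randomized range finding [8].

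Concerning the lower bound, Simchowitz, El Alaoui and Recht [14] proved that the number of matrix-vector queries needed for principal components grows with the dimension. Query bounds do not apply here, since one full matrix product reveals the input. Our obstruction is topological. The projectors we seek are matrix analogues of the spectral sections of Melrose and Piazza [11]. We detect the obstruction by the sign change of a real eigenvector around a loop, as in Longuet-Higgins [9], and we make it quantitative by concentration of measure. We know of no earlier occurrence of the rate $\sqrt n/\eta$, as either bound, or of formula (4.3).

### 1.1 Contents

Section 2 defines the problem and the measures of cost, and Section 3 treats functions of $A^TA$. The completion formula is derived in Section 4, made into an algorithm in Section 5, and implemented with matrix products in Section 6. The lower bound and its consequences occupy Sections 7 and 8.

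## 2. Notation

Matrices are real and arithmetic is exact. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Inequalities between symmetric matrices are in the semidefinite order. Logarithms are to base 2, and implied constants are absolute. Throughout,
$$A\in\mathbb R^{m\times n},\qquad m\ge n\ge2,\qquad \|A\|\le1,\qquad 0<\eta\le\varepsilon\le 1/4 .$$

Let $P(\varepsilon)$ be the projector onto the right singular vectors with $\sigma>\varepsilon$. Let $E_+$, $E_0$, $E_-$ be the projectors onto those with $\sigma\ge\varepsilon+\eta$, $|\sigma-\varepsilon|<\eta$, and $\sigma\le\varepsilon-\eta$, respectively. An orthogonal projector $P$ is *admissible* for $A$ if
$$PE_+=E_+,\qquad PE_-=0 .$$
A matrix is *δ-correct* if it is within δ of an admissible projector. This is essentially the requirement of a backward error of order η.

**Lemma 2.1.** *Every admissible projector is the projector $P(\varepsilon)$ of a matrix within $2\eta$ of $A$. Conversely, the projector $P(\varepsilon)$ of any matrix within $\eta/50$ of $A$ is $0.16$-correct.*

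*Proof:* An admissible $P$ is $\mathrm{diag}(I,P_0,0)$ in the basis of right singular vectors. In the SVD of $A$, replace the middle block of singular values by $\varepsilon I+\eta(2P_0-I)$. This gives the first claim.

Let $\tilde P$ be the projector in the second claim. Wedin's theorem [16] bounds the overlap of singular subspaces of two matrices by the distance between the matrices divided by the separation of the two ranges of singular values. Hence $\|(I-\tilde P)E_+\|$ and $\|\tilde PE_-\|$ are at most $1/50$. So $\tilde P$ is within $4/50$ of $E_++E_0\tilde PE_0$. Rounding the eigenvalues of the latter matrix to 0 or 1 moves it by at most $4/50$ and makes it admissible. QED

A *method* draws random data independently of $A$, inspects the singular values of $A$, selects a map Φ, and returns $\Phi(A)$. This permits any use of traces and Frobenius norms of polynomials in $A^TA$ to choose parameters and branches, as in [12].

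For the lower bound we allow more. A method *with $b$ decisions* selects a list of at most $2^b$ maps in this way, and then picks one of them using arbitrary information about $A$. Events are assumed measurable.

The map Φ is *$L$-stable at $A$* if
$$\|\Phi(X)-\Phi(X')\|\le L\|X-X'\|\quad\text{for all }X,X'\text{ within }1/L\text{ of }A .$$
We call $L$ the sensitivity. The random data and the method's choices are held fixed in this definition.

A *program* is a map built from the input and constant matrices by linear operations and matrix products. A *round* is a batch of simultaneous products. A program with $t$ rounds has degree at most $2^t$ in the entries of its input. A polynomial of degree $D$ in one matrix can be evaluated in $\lceil\log D\rceil$ rounds with at most $D$ products. For $M\ge1$, a program is *$M$-bounded* if $\|\Phi(X)\|\le M$ whenever $\|X\|\le1$.

**Lemma 2.2.** *(a) An $M$-bounded program with $t$ rounds is $4M2^t$-stable at every $A$ with $\|A\|\le1/2$.*

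*(b) Let a program consist of $t$ operations, each a product, a transposition, or a two-term linear combination. If all coefficients, and all matrices that occur on input $A$, have norm at most $M$, then it is $(4M)^t$-stable at $A$.*

*Proof:* (a) Let $\|X\|\le3/4$ and $\|E\|\le1/4$, and let $\mathbf x,\mathbf y$ be unit vectors. The polynomial $z\mapsto\mathbf x^T\Phi(X+zE)\mathbf y$ has degree at most $2^t$ and is bounded by $M$ on $[-1,1]$. By Bernstein's inequality, its derivative at 0 is at most $M2^t$ in modulus. So Φ has Lipschitz constant $4M2^t$ on $\|X\|\le 3/4$.

(b) By induction, on the ball of radius $(4M)^{-t}$ about $A$, the $j$th result has Lipschitz constant $(4M)^j$ and norm at most $2M$. QED

## 3. Functions of $A^TA$

The approximate projectors in [12] are polynomials in $A^TA$. No acceleration within this class avoids the factor $n$.

**Proposition 3.1.** *There is a matrix $A$ with $\|A\|\le1/2$ such that any map $\Phi(X)=f(X^TX)$ that is $1/4$-correct and $L$-stable at $A$ has $L\ge(n-1)/(4\eta)$. If such a map is an $M$-bounded program, it has at least $\log(n/(M\eta))-O(1)$ rounds.*

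*Proof:* Let $A$ be diagonal, with entries equally spaced from $\varepsilon+\eta$ down to $\varepsilon-\eta$. Then $\Phi(A)$ is diagonal, and each diagonal entry is within $1/4$ of 0 or 1. The first is near 1 and the last is near 0, so two adjacent entries differ by at least $1/2$. Exchanging the corresponding entries of $A$ changes $A$ by $2\eta/(n-1)$ and $\Phi(A)$ by at least $1/2$. This bounds $L$, and Lemma 2.2(a) bounds the number of rounds. QED

## 4. Completing an Unconverged Iterate to a Projector

Let $0\le F\le I$. We think of $F$ as an iterate in which some eigenvalues have reached 0 or 1 and others have not. Let $Q$ be any orthogonal projector, and put
$$C=(F-F^2)^{1/2},\qquad N=F-Q,\qquad K=\tfrac12I-F .$$
Then $C$ and $K$ commute and have norm at most $1/2$, and $\|N\|\le1$. The equation $(F-N)^2=F-N$ says that
$$C^2=N^2+KN+NK. \tag{4.1}$$
Multiplying on both sides by $w(N)$, for any real function $w$, gives
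$$\|w(N)C\|^2\le\|Nw(N)\|^2+\|w(N)\|\,\|Nw(N)\|. \tag{4.2}$$

**Theorem 4.1.** *If $F-Q$ is nonsingular, then*
$$P=F+C(F-Q)^{-1}C \tag{4.3}$$
*is an orthogonal projector. It agrees with $F$ on the eigenspaces of $F$ for 0 and 1.*

*Proof:* Let $X=CN^{-1}C$. By (4.1),
$$X^2=C^2+XK+KX=F-F^2+X-XF-FX.$$
Hence $(F+X)^2=F+X$. The matrix $P$ is symmetric, and $C$ vanishes on the two eigenspaces. QED

We next show that a random $Q$ of the right rank makes $F-Q$ well conditioned. The bound improves as $F$ gets further from convergence. We use two facts about an $n\times k$ standard Gaussian matrix $G$.

The first is Gordon's comparison theorem [7], in the form of [15, Theorem II.1(i)]. For a compact set $\mathcal V\subset\mathbb R^n$, a real number $x$, and independent standard Gaussian vectors $\mathbf g\in\mathbb R^n$ and $\mathbf h\in\mathbb R^k$,
$$\Pr\Big[\min_{\|\mathbf u\|=1}\max_{\mathbf v\in\mathcal V}\mathbf v^TG\mathbf u<x\Big]\le2\Pr\Big[\min_{\|\mathbf u\|=1}\max_{\mathbf v\in\mathcal V}\big(\mathbf g^T\mathbf v+\|\mathbf v\|\,\mathbf h^T\mathbf u\big)\le x\Big]. \tag{4.4}$$
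The second is that $\Pr[\|G\|>3\sqrt n]\le e^{-n/2}$ for $k\le n$ [4, Theorem II.13].

**Theorem 4.2.** *Suppose that $\nu=\mathrm{trace}(F-F^2)\ge30\sqrt n$. Let $k$ be an integer with $|k-\mathrm{trace}\,F|\le1/2$, and let $Q$ project onto a uniformly random subspace of dimension $n-k$. Then, with probability at least $0.9$,*
$$\|(F-Q)^{-1}\|\le300\,n/\nu .$$

*Proof:* Since $\nu\le n/4$, we have $n\ge14400$ and $\nu\ge3600$. Also $0<k<n$, because $\nu\le\mathrm{trace}\,F\le n-\nu$.

Put $s=\nu/(300n)$. We show that, except with probability $0.04$, the matrix $N$ has $k$ eigenvalues greater than $s$. The same statement for $I-F$ and $I-Q$ gives $n-k$ eigenvalues less than $-s$, and the theorem follows.

We may take $F$ diagonal. Write $I-Q=VV^T$, where the columns of $V$ are an orthonormal basis for the range of $G$. Let
$$T=\frac F{1+s}=\mathrm{diag}(t_i),\qquad \Psi=T(I-T)^{-1},\qquad D=(1+s)I-F .$$
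The matrix $N-sI=VV^T-D$ is congruent to $D^{-1/2}VV^TD^{-1/2}-I$. It therefore has $k$ positive eigenvalues if $V^TD^{-1}V>I$. Since $D^{-1}=(I+\Psi)/(1+s)$, this condition is
$$G^T\Psi G>s\,G^TG. \tag{4.5}$$

Apply (4.4) with $\mathcal V$ the image of the unit ball under $\Psi^{1/2}$. The min-max on the left is then $\sigma_{\min}(\Psi^{1/2}G)$. On the right choose
$$\mathbf v=T\mathbf g/w,\qquad w^2=\sum_i t_i(1-t_i)g_i^2 .$$
This vector lies in $\mathcal V$, since it is the image of the unit vector $(T-T^2)^{1/2}\mathbf g/w$. So the min-max on the right is at least
$$\frac{\mathbf g^TT\mathbf g-\|T\mathbf g\|\,\|\mathbf h\|}{w}\ge\frac y{2w},\qquad\text{where}\quad y=\sum_i(2t_i-t_i^2)g_i^2-\|\mathbf h\|^2 .$$

Each $t_i$ is within $s$ of the corresponding entry of $F$. Hence $\nu'=\sum t_i(1-t_i)$ is within $\nu/300$ of ν, and
$$\mathbb Ey=\sum_i t_i+\nu'-k\ge\nu-\frac\nu{150}-\frac12\ge0.99\,\nu .$$
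Moreover $\mathrm{Var}\,y\le4n$, $\mathbb Ew^2=\nu'$, and $\mathrm{Var}\,w^2\le\nu'/2$. Chebyshev's inequality gives
$$\Pr[y\le\nu/2]\le\frac{4n}{(0.49\nu)^2}<0.0186,\qquad \Pr[w^2\ge2\nu]\le\frac1\nu<0.0003 .$$
Outside these two events, $y/(2w)>\sqrt{\nu/32}$. By (4.4), $G^T\Psi G\ge(\nu/32)I$ except with probability $0.038$. Finally, $s\|G\|^2\le0.03\nu<\nu/32$ except with probability $e^{-n/2}$. Thus (4.5) fails with probability less than $0.04$. QED

## 5. A Method of Sensitivity $\sqrt n/\eta$

Pan and Schreiber use a small value of $\|F-F^2\|_F$ to detect a gap [12, Section 5]. We test the trace of the same matrix, and both outcomes are useful. If ν is small, few eigenvalues are unconverged and a random threshold finds a gap of order $1/\nu$. If ν is large, Theorem 4.2 supplies a gap of order $\nu/n$. The two balance at $\nu\approx\sqrt n$.

To avoid a square root, for $0\le B\le I$ we put
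$$F(B)=B^2\big(B^2+(I-B)^2\big)^{-1},\qquad C(B)=B(I-B)\big(B^2+(I-B)^2\big)^{-1}. \tag{5.1}$$
Then $0\le F\le I$ and $C=(F-F^2)^{1/2}$. The matrix being inverted lies between $I/2$ and $I$, so both maps have Lipschitz constant $O(1)$.

Fix a smooth function $\varphi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$. For symmetric matrices,
$$\|\varphi(X)-\varphi(X')\|=O(\|X-X'\|). \tag{5.2}$$
This holds because the Fourier transform of $\varphi'$ is integrable and $\|e^{izX}-e^{izX'}\|\le|z|\,\|X-X'\|$ for real $z$.

**ALGORITHM SPLIT.**

INPUT: $A$, ε, η. The random data are a Haar-distributed orthogonal $n\times n$ matrix $W$ and a number ξ uniform in $[1/4,3/4]$.

STEP 1 [FILTER]: $B:=\varphi\big(((A^TA)^{1/2}-\varepsilon I)/\eta\big)$; $F:=F(B)$; $C:=C(B)$.

STEP 2 [TEST]: $\nu:=\mathrm{trace}(F-F^2)$; if $\nu<30\sqrt n$, go to STEP 4.

STEP 3 [COMPLETE]: Let $k$ be an integer nearest to $\mathrm{trace}\,F$; $Q:=W\,\mathrm{diag}(0_k,I_{n-k})W^T$; $N:=F-Q$; return $F+CN^{-1}C$.

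STEP 4 [CUT]: $N:=F-\xi I$; return $(I+\mathrm{sign}\,N)/2$.

The branch and the integer $k$ depend only on the singular values of $A$, so SPLIT is a method in the sense of Section 2. With the branch, $Q$ and ξ fixed, write $N(B)$ for $N$ and $R(B)$ for the output. Put
$$\gamma=1/(12000\sqrt n).$$

**Lemma 5.1.** *(a) For any $0\le F\le I$, STEPS 2–4 produce an $N$ with $\|N^{-1}\|\le1/\gamma$, with probability at least $0.9$.*

*(b) If $\|N(B_i)^{-1}\|\le2/\gamma$ for $i=1,2$, then $\|R(B_1)-R(B_2)\|=O(\|B_1-B_2\|/\gamma)$.*

*Proof:* (a) For STEP 3, use Theorem 4.2. In STEP 4, at most $64\nu/7<300\sqrt n$ eigenvalues of $F$ lie in $[1/8,7/8]$. The probability that ξ is within γ of one of them is at most $300\sqrt n\cdot4\gamma=0.1$.

(b) In STEP 4 we have $R(B_i)=\varphi(2N(B_i)/\gamma)$, and (5.2) applies. In STEP 3, with subscripts indicating the argument,
$$\begin{aligned}R_1-R_2={}&(F_1-F_2)+(C_1-C_2)N_1^{-1}C_1+C_2N_2^{-1}(C_1-C_2)\\&+C_2N_2^{-1}(F_2-F_1)N_1^{-1}C_1 .\end{aligned}$$
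By (4.2), $\|N_i^{-1}C_i\|^2\le1+2/\gamma$. So each term, including the one with two inverses, is $O(\|B_1-B_2\|/\gamma)$. QED

**Theorem 5.2.** *For every $A$, with probability at least $0.9$, SPLIT returns an admissible projector and is $L$-stable at $A$ with $L=O(\sqrt n/\eta)$.*

*Proof:* Assume the event of Lemma 5.1(a). Since $FE_+=E_+$ and $FE_-=0$, the output is admissible. This is immediate in STEP 4 and follows from Theorem 4.1 in STEP 3.

The matrix $B$ is the lower right block of
$$\varphi\Big(\frac{H-\varepsilon I}\eta\Big)+\varphi\Big(\frac{-H-\varepsilon I}\eta\Big),\qquad H=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}. \tag{5.3}$$
By (5.2), $B$ and $F$ have Lipschitz constant $O(1/\eta)$ as functions of the input. Hence $\|N^{-1}\|\le2/\gamma$ on a ball about $A$ of radius $\Omega(\gamma\eta)$. On this ball, Lemma 5.1(b) gives the Lipschitz constant $O(1/(\gamma\eta))$. QED

## 6. Implementation with Matrix Products

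Let $0<\delta\le1/4$, and let $\tau=c\delta/n^4$ with $c$ a small absolute constant. We replace the sign and the inverse by polynomials. For each we give one choice that needs few products and one of low degree.

For the sign, we need a polynomial $S_\beta$ that maps $[-1,1]$ into itself and is within τ of $\mathrm{sign}\,x$ for $\beta\le|x|\le1$. One choice is $O(\log(1/\beta)+\log\log(1/\tau))$ steps of $x:=(3x-x^3)/2$. This is the iteration $P:=3P^2-2P^3$ in the variable $x=2P-1$. There is also a choice of degree $O(\beta^{-1}\log(1/\tau))$ [6, Lemma 25].

For the inverse, we need a polynomial $h$ whose residual $r(x)=1-xh(x)$ is at most τ for $\gamma\le|x|\le1$ and satisfies, for some $\alpha\ge1$,
$$\max(0,1-\alpha^2x^2)\le r(x)\le\frac1{1+\alpha^2x^2/10},\qquad |x|\le1. \tag{6.1}$$
By Bernoulli's inequality, (6.1) is preserved when $r$ is raised to an integer power $J$ and $\alpha^2$ is multiplied by $J$.

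Newton's iteration started from $x$ gives $r=(1-x^2)^J$ after $\log J$ steps. This satisfies (6.1) with $\alpha^2=J$. We take $J$ to be the least power of two with $J\ge\gamma^{-2}\log(1/\tau)$.

For low degree, let $q$ be the least odd integer with $q\ge2/\gamma$, let $T_q$ be the Chebyshev polynomial, and put
$$r_0(x)=\Big(\frac{T_q(x)}{qx}\Big)^2=\prod_{i=1}^{(q-1)/2}\Big(1-\frac{x^2}{x_i^2}\Big)^2,\qquad x_i=\sin\frac{i\pi}q .$$
Here $2i/q\le x_i\le\pi i/q$. For $|x|\le x_1$ the product lies between $1-q^2x^2$ and $1-x^2/x_1^2$. For $x_1\le|x|\le1$ we have $q|x|\ge2$ and $r_0\le(qx)^{-2}$. Thus $r_0$ satisfies (6.1) with $\alpha=q$, and $r_0\le1/4$ for $\gamma\le|x|\le 1$. Taking $r=r_0^{\lceil\log(1/\tau)\rceil}$ gives $\deg h=O(\sqrt n\log(1/\tau))$.

For both choices, $\alpha^2$ and $\deg h$ are $O(n\log(1/\tau))$. Condition (6.1) keeps the output bounded even when $N$ is singular.

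**Lemma 6.1.** *In the notation of Section 4, (6.1) implies that $\|Ch(N)C\|\le5/2$.*

*Proof:* On $[-1,1]$, (6.1) gives $|h|\le\alpha$, $|xh|\le1$, and $|xr|\le\min(1,2/\alpha)$. Write $h,r$ for $h(N),r(N)$. By (4.2), $\|hC\|^2\le2\alpha$ and $\|rC\|^2\le4/\alpha$. For $X=ChC$, identity (4.1) yields
$$X^2=C(I-r)^2C+XK+KX-ChKrC-CrKhC .$$
Since $X$ is symmetric, $\|X\|^2\le\frac14+\|X\|+\sqrt8$, and so $\|X\|\le5/2$. QED

**Theorem 6.2.** *There are methods that always select a $4$-bounded program and, for every $A$, are δ-correct with probability at least $0.9$, at either of the following costs:*

*(a) $O(\log(n/\eta)+\log\log(1/\delta))$ matrix products;*

*(b) $\log(\sqrt n/\eta)+3\log\log(n/\delta)+O(1)$ rounds, with $O((\sqrt n+1/\eta)\log(n/\delta))$ products in all.*

*Proof:* With $S=S_{\eta/2}$, define the even polynomial
$$f(x)=1-\frac14\Big(1-S\Big(\frac{x-\varepsilon}2\Big)\Big)\Big(1-S\Big(\frac{-x-\varepsilon}2\Big)\Big).$$
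Let $B=f((A^TA)^{1/2})$, computed as a block of $f(H)$ with $H$ as in (5.3). Then $0\le B\le I$. The eigenvalues of $B$ are within τ of 1 on the range of $E_+$ and within τ of 0 on the range of $E_-$.

Replace the inverse in (5.1) by $\lceil\log\log(1/\tau)\rceil$ Newton steps started from $I$. These approach the inverse from below, with relative error at most τ. We obtain polynomials $\tilde F,\tilde C$ in $B$, of degree $O(\log(1/\tau))$, that are within τ of $F(B),C(B)$ and satisfy $0\le\tilde F\le I$.

Run STEPS 2–4 on $\tilde F$ to form $\tilde N$. According to the branch, return
$$\tilde F+\tilde Ch(\tilde N)\tilde C\qquad\text{or}\qquad \tfrac12\big(I+S_\gamma(\tilde N)\big).$$

*Cost.* The iterative choices give (a). With the low-degree choices, the three stages evaluate polynomials of degrees $O(\eta^{-1}\log(1/\tau))$, $O(\log(1/\tau))$ and $O(\sqrt n\log(1/\tau))$. This gives (b).

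*Accuracy.* By Lemma 5.1(a), $\|\tilde N^{-1}\|\le1/\gamma$ with probability at least $0.9$. Assume this. Obtain $B_0$ from $B$ by setting its eigenvalues on the ranges of $E_+$ and $E_-$ to 1 and 0. Then $F(B_0)$, $C(B_0)$ and $N(B_0)$ are within $O(\tau)$ of $\tilde F$, $\tilde C$ and $\tilde N$. So $\|N(B_0)^{-1}\|\le2/\gamma$, and $R(B_0)$ is admissible.

In STEP 3,
$$\|h(\tilde N)-\tilde N^{-1}\|\le\tau/\gamma,\qquad\|\tilde N^{-1}-N(B_0)^{-1}\|=O(\tau/\gamma^2).$$
In STEP 4, (5.2) bounds the error by $O(\tau/\gamma)$. In both cases the output is within $O(n\tau)\le\delta$ of $R(B_0)$.

*Boundedness.* Fix the branch, $Q$ and ξ, and take any input of norm at most 1. We still have $0\le B\le I$ and $\|\tilde N\|\le1$. So the output of STEP 4 has norm at most 1.

In STEP 3, Lemma 6.1 bounds $F+Ch(N)C$ by $7/2$, where $F=F(B)$, $C=C(B)$ and $N=N(B)$. A scalar Lipschitz function has the same Lipschitz constant on symmetric matrices in the Frobenius norm. With Markov's inequality for $h'$, this gives
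$$\|h(\tilde N)-h(N)\|\le\max_{[-1,1]}|h'|\;\|\tilde N-N\|_F\le(\deg h)^2\alpha\sqrt n\,\tau .$$
The output therefore differs from $F+Ch(N)C$ by $O(n^3\tau\log^3(1/\tau))$. This is at most $1/2$ when $c$ is small. QED

## 7. A Lower Bound for All Methods

**Theorem 7.1.** *There is an absolute constant $c_0>0$ with the following property. Suppose that for every $A$ with $\|A\|\le1/2$, a method with $b$ decisions is both $1/4$-correct and $L$-stable at $A$ with probability at least $p>0$. Then*
$$L\eta\ \ge\ c_0\Big(\frac n{b+\log(2/p)}\Big)^{1/2}-1 .$$

The proof attaches a sign to a loop, that is, to a closed continuous path of symmetric matrices. If no matrix on the loop has the eigenvalue $1/2$, the invariant subspace for the eigenvalues above $1/2$ varies continuously. The *sign* is $+1$ if an orientation of this subspace is preserved when carried around the loop, and $-1$ otherwise. It is unchanged by deformation through such loops.

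A symmetric matrix at distance less than $1/2$ from an orthogonal projector does not have the eigenvalue $1/2$. Linear interpolation therefore shows the following.

(∗) If one loop stays within $0.3$ of the set of orthogonal projectors, and a second is pointwise within $0.1$ of the first, then they have the same sign.

We shall rotate a dominant singular vector through the angle π, in the plane that it spans with the $j$th singular vector. If $L$ is small, the typical sign of the resulting loop of outputs does not depend on $j$. But it is $+1$ for $j=2$ and $-1$ for $j=n$.

*Proof of Theorem 7.1:* Put $p'=2^{-b}p$ and $\lambda=12(L\eta+1)$. It suffices to derive a contradiction from
$$\lambda\le\zeta\big(n/\log(2/p')\big)^{1/2}, \tag{7.1}$$
where ζ is a sufficiently small absolute constant. Note that (7.1) gives $\lambda\le\zeta\sqrt n$ and forces $n$ to be large.

*(1) The inputs.* Let $d=\lceil\sqrt n\rceil$, $a=\lfloor(n-d)/2\rfloor$ and $a'=n-d-a$, so that $a,a'\ge n/3$. Let $\Sigma=\mathrm{diag}(\sigma_j)$ have $a$ entries $\varepsilon+\eta$, then the $d$ entries
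$$\varepsilon+\eta-\frac{2\eta i}{d+1},\qquad i=1,\dots,d,$$
and then $a'$ entries $\varepsilon-\eta$. Let $A_U=U\Sigma U^T$, with $m-n$ zero rows appended, where $U$ is Haar distributed in $SO(n)$. The admissible projectors for $A_U$ are the matrices $UPU^T$ with $P$ in
$$\mathcal P=\{\mathrm{diag}(I_a,P_0,0_{a'}):P_0\text{ an orthogonal projector of order }d\}.$$

All the $A_U$ have the same singular values. By averaging, we can fix the random data and one map Φ from the resulting list so that Φ is $1/4$-correct and $L$-stable at $A_U$ with probability at least $p'$ over $U$. Let $\mathcal S$ be the set of these inputs.

Replace Φ by its symmetric part, multiplied by $\max(0,1-2L\,\mathrm{dist}(X,\mathcal S))$ and extended by zero. The old map has norm at most $9/4$ at distance less than $1/L$ from $\mathcal S$. So the new map is bounded by $9/4$ everywhere. It has Lipschitz constant $6L$ locally, hence globally, and it is still $1/4$-correct on $\mathcal S$.

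Give $SO(n)$ the Frobenius metric. Since $\|A_U-A_V\|\le2\eta\|U-V\|_F$, the functions
$$\Phi(A_U),\qquad Y(U)=U^T\Phi(A_U)U,\qquad g(U)=\mathrm{dist}(Y(U),\mathcal P)$$
are λ-Lipschitz, with matrix values measured in the spectral norm. Let $Y_0(U)$ be the middle $d\times d$ block of $Y(U)$. Both $g$ and $Y_0$ are *invariant*, by which we mean unchanged when $U$ is multiplied on the right by an element of $SO(a)\times\{I_d\}\times SO(a')$.

*(2) Two estimates.* A real λ-Lipschitz function $f$ on $SO(n)$ satisfies
$$\Pr[f\ge\mathbb Ef+x]\le\exp\big(-(n-2)x^2/(24\lambda^2)\big),\qquad x>0$$
[10, Theorem 5.17]. By (7.1),
$$\Pr[\,|f-\mathbb Ef|\ge0.01\,]\le p'/10. \tag{7.2}$$

For $i<j$, let $\Omega_{ij}=\mathbf e_j\mathbf e_i^T-\mathbf e_i\mathbf e_j^T$, and let $\partial_{ij}$ denote differentiation at $U$ in the direction $U\Omega_{ij}$. These directions are orthogonal and have length $\sqrt2$. Hence $\sum_{i<j}(\partial_{ij}f)^2\le2\lambda^2$ almost everywhere.

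Suppose that $f$ is also invariant. Using signed permutations within the first and last blocks, we see that for fixed $j>a$ the mean of $(\partial_{ij}f)^2$ is the same for all $i\le a$. It is also the same for all $aa'$ pairs with $i\le a$ and $j>a+d$. Thus
$$\mathbb E(\partial_{1j}f)^2\le\frac{2\lambda^2}a\quad(j>a),\qquad\mathbb E(\partial_{1n}f)^2\le\frac{2\lambda^2}{aa'}.$$
Put $R_j(\theta)=\exp(\theta\Omega_{1j})$ and
$$\mathrm{osc}_jf(U)=\max_{0\le\theta\le\pi}|f(UR_j(\theta))-f(U)|.$$
Integrate the derivative along θ, and use the Cauchy–Schwarz inequality and the invariance of Haar measure. This gives $\mathbb E(\mathrm{osc}_jf)^2\le\pi^2\,\mathbb E(\partial_{1j}f)^2$. Since $\mathrm{osc}_jf=0$ for $j\le a$, we obtain
$$\mathbb E(\mathrm{osc}_jf)^2\le\frac{60\lambda^2}n\quad(2\le j\le n),\qquad\mathbb E(\mathrm{osc}_nf)^2\le\frac{180\lambda^2}{n^2}. \tag{7.3}$$

*(3) Each loop has a typical sign.* For $2\le j\le n$ consider
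$$\Gamma_j(U):\ \theta\mapsto\Phi(A_{UR_j(\theta)}),\qquad0\le\theta\le\pi .$$
This path is closed, because $R_j(\pi)$ commutes with Σ. Let $g_j(U)=\max_\theta g(UR_j(\theta))$, which is λ-Lipschitz.

Since $\Pr[g\le1/4]\ge p'$, (7.2) gives $\mathbb Eg\le0.26$. By (7.3), $\mathbb Eg_j\le0.26+\sqrt{60}\,\zeta\le0.27$. By (7.2) again, $\Pr[g_j\le0.3]\ge0.9$.

Split the event $g_j\le0.3$ into sets $\mathcal U_+$ and $\mathcal U_-$ according to the sign of $\Gamma_j(U)$. By (∗), these sets are at distance at least $0.1/\lambda$ from each other. If both had probability greater than $0.1$, the function $\lambda\,\mathrm{dist}(U,\mathcal U_+)$ would violate (7.2). So there is $\chi_j\in\{+1,-1\}$ such that
$$\Pr[\,g_j(U)\le0.3\text{ and }\Gamma_j(U)\text{ has sign }\chi_j\,]\ge0.8. \tag{7.4}$$
The loop $\Gamma_2$ is constant, since $\sigma_1=\sigma_2$. Hence $\chi_2=+1$.

*(4) Adjacent signs agree.* For $2\le j<n$, let $O$ be the rotation in the $(j,j+1)$ plane that takes $\mathbf e_{j+1}$ to $\mathbf e_j$. Then $OR_{j+1}(\theta)=R_j(\theta)O$, and so
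$$\|A_{UOR_{j+1}(\theta)}-A_{UR_j(\theta)}\|=\|O\Sigma O^T-\Sigma\|\le\frac{2\eta}{d+1}.$$
The loops $\Gamma_{j+1}(UO)$ and $\Gamma_j(U)$ are therefore pointwise within $12L\eta/(d+1)\le\zeta$ of each other. The matrix $UO$ is also Haar distributed. With positive probability, then, the event in (7.4) holds both for $(j,U)$ and for $(j+1,UO)$. By (∗), $\chi_{j+1}=\chi_j$. It follows that $\chi_n=+1$.

*(5) The last sign is negative.* Apply the second bound of (7.3) to each of the $d^2\le4n$ entries of $Y_0$. This gives
$$\mathbb E\max_\theta\|Y_0(UR_n(\theta))-Y_0(U)\|_F^2\le720\,\zeta^2 .$$
So we can choose $U$ in the event (7.4) for $j=n$ such that, with $U_\theta=UR_n(\theta)$,
$$\|Y_0(U_\theta)-Y_0(U)\|\le0.1\quad\text{for all }\theta .$$

Deform $Y(U_\theta)$ linearly into $\mathrm{diag}(I,Y_0(U_\theta),0)$. For each θ, both matrices are within $0.3$ of the same element of $\mathcal P$, so the eigenvalue $1/2$ does not occur.

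Next choose $P=\mathrm{diag}(I,P_0,0)\in\mathcal P$ within $0.3$ of $Y(U)$. Deform $\mathrm{diag}(I,Y_0(U_\theta),0)$ linearly into $P$. This deformation stays within $0.4$ of $P$.

After conjugation by $U_\theta$, both deformations are deformations of closed loops. Indeed, $Y_0(U_\pi)=Y_0(U)$, and $R_n(\pi)$ commutes with the block diagonal matrices involved. So $\Gamma_n(U)$ has the sign of the loop $U_\theta PU_\theta^T$.

The range of this projector is the orthogonal sum of a fixed subspace and the line spanned by $\cos\theta\,\mathbf u_1+\sin\theta\,\mathbf u_n$, where $\mathbf u_i$ is the $i$th column of $U$. This vector goes from $\mathbf u_1$ to $-\mathbf u_1$. Hence $\chi_n=-1$, which contradicts (4). QED

## 8. Consequences for Iterations Built from Matrix Products

**Corollary 8.1.** *Let a method with $b$ decisions be $1/4$-correct with probability at least $1/2$ for every $A$, and let $b+2\le c_0^2n/4$. Put*
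$$\ell=\log(\sqrt n/\eta)-\tfrac12\log(b+2).$$

*(a) If it selects $M$-bounded programs with at most $t$ rounds, then $t\ge\ell-\log M-O(1)$.*

*(b) If it selects programs with at most $t$ operations that satisfy the hypothesis of Lemma 2.2(b) on the actual input, then $t\ge(\ell-O(1))/\log(4M)$.*

*Proof:* Theorem 7.1 gives $L\eta\ge\frac12c_0\sqrt{n/(b+2)}$. By Lemma 2.2 we may take $L=4M2^t$ in (a) and $L=(4M)^t$ in (b). QED

For $b=0$, $M=4$ and fixed δ, part (a) matches Theorem 6.2(b) to within $3\log\log n+O(1)$ rounds. The coefficient of $\log n$ is thus $1/2$, against at least 1 for polynomials in $A^TA$. Even $n^{0.99}$ arbitrary binary decisions leave a lower bound of order $\log n$.

**Remark 8.1.** The lower bound extends to the truncated generalized inverse. Suppose that $X$ is within $0.05$ of $\tilde A^+(\varepsilon)$, where $\|\tilde A-A\|\le\eta/50$. Then $XA$ is within $0.07$ of the projector $\tilde A^+(\varepsilon)\tilde A$, so it is $1/4$-correct by Lemma 2.1. An $M$-bounded program for $X$ gives one for $XA$ with one more round. For fixed ε, η, $M$ and $b$, computing such an $X$ with probability $1/2$ therefore takes $\frac12\log n-O(1)$ rounds. This holds although the truncated matrix has condition number $O(1/\varepsilon)$, independently of $n$.

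## 9. Discussion

In the absence of a gap, the best worst-case sensitivity for computing a dominant singular projector is of order $\sqrt n/\eta$. Attaining it requires leaving the polynomials in $A^TA$, and one random projector is enough for that purpose.

The results are asymptotic and are proved in exact arithmetic. We have not optimized the constants, and with those given here STEP 3 is used only when $n\ge14400$. The factor of two gained in Theorem 6.2(b) concerns rounds, and we do not claim it for the total number of products. The lower bounds on operations require one of the two boundedness hypotheses of Lemma 2.2. Whether programs that satisfy neither can be faster remains open.

## References

[1] Z. Allen-Zhu and Y. Li, "Faster Principal Component Regression and Stable Matrix Chebyshev Approximation," *Proc. 34th Int. Conf. on Machine Learning*, 2017.

[2] G. Ballard, J. Demmel and I. Dumitriu, "Minimizing Communication for Eigenproblems and the Singular Value Decomposition," arXiv:1011.3077.

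[3] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, "Pseudospectral Shattering, the Sign Function, and Diagonalization in Nearly Matrix Multiplication Time," *Found. Comput. Math.*, vol. 23, 2023.

[4] K. R. Davidson and S. J. Szarek, "Local Operator Theory, Random Matrices and Banach Spaces," *Handbook of the Geometry of Banach Spaces*, vol. I, North-Holland, 2001.

[5] R. Frostig, C. Musco, C. Musco and A. Sidford, "Principal Component Projection Without Principal Component Analysis," *Proc. 33rd Int. Conf. on Machine Learning*, 2016.

[6] A. Gilyén, Y. Su, G. H. Low and N. Wiebe, "Quantum Singular Value Transformation and Beyond: Exponential Improvements for Quantum Matrix Arithmetics," arXiv:1806.01838.

[7] Y. Gordon, "On Milman's Inequality and Random Subspaces Which Escape Through a Mesh in $\mathbb R^n$," *Lecture Notes in Mathematics*, vol. 1317, Springer, 1988.

[8] N. Halko, P.-G. Martinsson and J. A. Tropp, "Finding Structure with Randomness: Probabilistic Algorithms for Constructing Approximate Matrix Decompositions," *SIAM Review*, vol. 53, 2011.

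[9] H. C. Longuet-Higgins, "The Intersection of Potential Energy Surfaces in Polyatomic Molecules," *Proc. Roy. Soc. London A*, vol. 344, 1975.

[10] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[11] R. B. Melrose and P. Piazza, "Families of Dirac Operators, Boundaries and the b-Calculus," *J. Differential Geom.*, vol. 46, 1997.

[12] V. Pan and R. Schreiber, "An Improved Newton Iteration for the Generalized Inverse of a Matrix, with Applications," RIACS Technical Report 90.16, 1990; *SIAM J. Sci. Statist. Comput.*, vol. 12, 1991.

[13] R. Shah, "Fast Hermitian Diagonalization with Nearly Optimal Precision," arXiv:2408.09880.

[14] M. Simchowitz, A. El Alaoui and B. Recht, "Tight Query Complexity Lower Bounds for PCA via Finite Sample Deformed Wigner Law," arXiv:1804.01221.

[15] C. Thrampoulidis, S. Oymak and B. Hassibi, "The Gaussian Min-Max Theorem in the Presence of Convexity," arXiv:1408.4837.

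[16] P.-Å. Wedin, "Perturbation Bounds in Connection with Singular Value Decomposition," *BIT*, vol. 12, 1972.
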